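\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ds}{\,\mathrm d}
\newcommand{\m}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Sharp noise thresholds for Azadkia--Chatterjee's correlation coefficient on manifold data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Huang showed that, for data on an $m$-dimensional manifold, Azadkia and Chatterjee's coefficient has a root-$n$ null limit that depends only on $m$. This paper determines how much high-dimensional noise that adaptivity survives. The signal has a continuous positive density on a fixed compact manifold. The noise is Gaussian, with a covariance $\Sigma$ whose effective rank grows faster than $(\log n)^5$. Put $\kappa=\tr\Sigma^2$. The noiseless limit law persists when $\kappa\ll n^{-4/m}$. When $\kappa\gg n^{-4/m}$, the centered coefficient obeys a different central limit theorem, under arbitrary dependence. Its variance is explicit and involves the density, and for fixed $\kappa$ its rate is $n^{1/4}$ up to logarithms. The coefficient is consistent for every continuous response if and only if $\kappa\ll\log n$, and we identify its limit otherwise. For isotropic noise with vanishing variance per coordinate, projecting on a known number of principal components extends consistency to $\kappa\ll n$, and no estimator can go further.
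\end{abstract}

\section{Introduction}

Let $(Z,Y)\in\R^p\times\R$ have a fixed law, with $F_Y$ continuous, and let $X$ be a measurement of $Z$. Given $n$ independent copies, write $R_i$ for the rank of $Y_i$ and $N(i)$ for the index of the nearest neighbor (NN) of $X_i$. Distance ties are broken by independent uniform labels attached to the observations. The coefficient of Azadkia and Chatterjee \cite{AC} is
\[
\xi_n=\frac6{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1}.
\]
We write $\xi_n^0$ and $N^0$ for the same objects computed from the latent points $Z_i$. Regard $G_z(t)=\PP(Y\ge t\mid Z=z)$ and $\ind_y(t)=\ind(y\ge t)$ as elements of $L^2(F_Y)$. Then $\xi_n^0$ converges to the dependence measure of Dette, Siburg and Stoimenov \cite{DSS},
\[
\xi=6\,\E\|G_Z\|^2-2,
\]
which is $0$ exactly under independence and $1$ exactly when $Y$ is a function of $Z$.

Han and Huang \cite{HH} proved that if $Z$ has a density on a smooth $m$-dimensional manifold and is independent of $Y$, then
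\begin{equation}\label{HH}
\sqrt n\,\xi_n^0\Rightarrow \mathcal N\Big(0,\ \frac25+\frac25\mathfrak q_m+\frac45\mathfrak o_m\Big),
\end{equation}
with constants $\mathfrak q_m,\mathfrak o_m$ that depend on $m$ alone. The appeal of \eqref{HH} is that the ambient dimension has disappeared. High-dimensional measurements, however, carry errors in every coordinate. We ask how large these errors can be before the ambient dimension returns, what then replaces \eqref{HH}, and whether another method could tolerate more.

\begin{assumption}\label{A1}
The law $\mu$ of $Z$ has a continuous positive density $f$, with respect to $\mathcal H^m$, on a compact $C^\infty$ submanifold $\m$ of dimension $m\ge1$ that spans $\R^p$. A boundary is allowed. We observe $Y$ and
\[
X=AZ+\varepsilon\in\R^d,\qquad \varepsilon\sim\mathcal N(0,\Sigma)\text{ independent of }(Z,Y).
\]
Here $d$, $A$ and $\Sigma$ may depend on $n$, and $A^\top A\to I_p$.
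\end{assumption}

Write $a\ll b$ for $a/b\to0$, let $\|\Sigma\|$ be the operator norm, and put
\[
\kappa=\tr\Sigma^2,\qquad \nu=n\min\{1,\kappa^{m/4}\}.
\]

\begin{assumption}\label{A2}
$\Sigma\neq0$, and the effective rank $\kappa/\|\Sigma\|^2$ is $\gg(\log n)^5$.
\end{assumption}

For $\Sigma=\sigma^2I_d$ we have $\kappa=\sigma^4d$, and the effective rank is $d$. For $0\le\lambda<\infty$ define
\begin{gather*}
K_\lambda(z,z')=\frac{e^{-\lambda\|z-z'\|^2}}{\E e^{-\lambda\|z-Z\|^2}},\qquad
G^\lambda_z=\E[K_\lambda(z,Z)G_Z],\qquad
\psi_\lambda(z,y)=\langle G_z,\ind_y-G_z^\lambda\rangle,\\
J(\lambda)=\E\Big(\int K_\lambda(z,Z)^{3/4}\psi_\lambda(z,Y)\ds\mu(z)\Big)^2.
\end{gather*}
Set $G^\infty_z=G_z$ and define $\psi_\infty$ accordingly. Our main theorem places no condition on how $Y$ depends on $Z$.

\begin{theorem}[Limit laws for noisy manifold data]\label{T1}
Let Assumption \ref{A1} hold, and in (ii) and (iii) also Assumption \ref{A2}. Put
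\[
\mathfrak c_m=48\,\Gamma(7/4)^2\,\pi^{-1/4}(4/3)^m(\sqrt3\,\pi)^{m/4},\qquad m\ge0.
\]
\begin{enumerate}
\item[(i)] If $\kappa=O(n^{-4/m})$, then $n\Var(\xi_n)=O(1)$. If $\kappa\ll n^{-4/m}$, then $n\Var(\xi_n-\xi_n^0)\to0$, and under independence $\xi_n$ satisfies \eqref{HH}.
\item[(ii)] If $n^{-4/m}\ll\kappa\ll\log n$, then
\[
n^{1/4}\kappa^{-m/16}(\log\nu)^{(m+2)/16}(\xi_n-\E\xi_n)\Rightarrow
\mathcal N\Big(0,\ \mathfrak c_m\E\big[f(Z)^{1/2}\psi_\infty(Z,Y)^2\big]\Big).
\]
This variance is positive unless $Y$ is almost surely a function of $Z$.
\item[(iii)] If $\{\log n/(3\kappa)\}^{1/2}\to\lambda\in[0,\infty)$, then
\[
n^{1/4}(\log n)^{1/8}(\xi_n-\E\xi_n)\Rightarrow\mathcal N\big(0,\ \mathfrak c_0J(\lambda)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Under independence, $\E\xi_n=-1/(n-1)$ and $\psi_\lambda(z,y)=\frac16-\frac12\{1-F_Y(y)\}^2$. The variance in (ii) is then
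\[
\frac{\mathfrak c_m}{45}\int_\m f^{3/2}\ds\mathcal H^m .
\]
Thus both the root-$n$ rate and the freedom from $f$ are lost. Once $\kappa\gg n^{-4/m}$, the one-sided test calibrated by \eqref{HH} has limiting size $1/2$. In the window $\kappa\asymp n^{-4/m}$ we prove only the variance bound in (i), and no limit law.
\end{remark}

The coefficient keeps estimating the right quantity long after its limit law has changed.

\begin{theorem}[Consistency]\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. If $\{\log n/(3\kappa)\}^{1/2}\to\lambda\in[0,\infty]$, then
\[
\xi_n\to\xi^{(\lambda)}:=6\,\E\langle G_Z,G^\lambda_Z\rangle-2\quad\text{in probability}.
\]
Here $\xi^{(\infty)}=\xi$ and $\xi^{(0)}=0$. The coefficient is consistent for $\xi$ for every continuously distributed response if and only if $\kappa\ll\log n$. Moreover, $\PP\{N(1)=N^0(1)\}$ tends to $1$ if $\kappa\ll n^{-4/m}$, and to $0$ if $\kappa\gg n^{-4/m}$.
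\end{theorem}

Finally we compare these thresholds with the best possible ones. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of the Gram matrix $(X_i^\top X_j)$, with orthonormal eigenvectors $u_1,u_2,\dots$. Taking $p$ as known, put
\[
\widehat Z_i=\big((\ell_a-\ell_{p+1})^{1/2}u_{a,i}\big)_{a\le p},\qquad \delta^2=\|\Sigma\|+\kappa/n.
\]
Compute $\widehat N$ and $\widehat\xi_n$ from the $\widehat Z_i$, joining any coinciding points in a cycle.

\begin{theorem}[Optimal noise tolerance]\label{T3}
Let Assumption \ref{A1} hold, and in (ii) and (iii) let $\Sigma=\sigma^2I_d$ with $d\to\infty$.
\begin{enumerate}
\item[(i)] If $\delta\to0$, then $\widehat\xi_n\to\xi$ in probability. If $\delta\ll n^{-1/m}$, then $\widehat N(i)=N^0(i)$ for all but $o_\PP(n)$ indices, and under independence $\widehat\xi_n$ satisfies \eqref{HH}.
\item[(ii)] If $\delta\gg n^{-1/m}$, then any rule that guesses $N^0$ from $X_1,\dots,X_n$ is right for only $o_\PP(n)$ indices along some admissible sequence of matrices $A$.
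\item[(iii)] If $\kappa/n\not\to0$, there are two fixed laws of $(Z,Y)$ with $Z$ uniform on an $m$-sphere, one with $\xi=0$ and one with $\xi=1$, such that every estimator of $\xi$ is inconsistent for one of them along some sequence of isometries $A$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]\centering
\caption{Thresholds for $\Sigma=\sigma^2I_d$ with $\sigma\to0$ and $d\gg(\log n)^5$.}
\smallskip
\begin{tabular}{lcc}\hline
 & raw NN graph & best possible\\\hline
latent neighbors are recovered & $\sigma^4d\ll n^{-4/m}$ & $\sigma^2+\sigma^4d/n\ll n^{-2/m}$\\
$\xi$ is estimated consistently & $\sigma^4d\ll\log n$ & $\sigma^4d\ll n$\\\hline
\end{tabular}
\end{table}

\subsection{Literature review}

These results connect the theory of graph-based correlation coefficients with the study of nearest neighbors in high dimensions. On the first subject, the closest work is the following.
\begin{enumerate}
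\item[(1)] Deb, Ghosal and Sen \cite{DGS} obtained convergence rates in terms of intrinsic dimension. Shi, Drton and Han \cite{SDH} found the null variance for absolutely continuous data, and \cite{HH} found it for manifolds.
\item[(2)] Lin and Han \cite{LH} proved asymptotic normality under dependence, and Gao, Han and Li \cite{GHL} gave the variance in closed form. Bias correction and efficiency are treated in \cite{ACH,DH}.
\item[(3)] H\"ormann and Strenger \cite{HS} studied infinite-dimensional covariates, for which in-degrees can grow polynomially. Chen, He and Chen \cite{CHC} developed inference in metric spaces with bounded in-degrees.
\end{enumerate}
Those papers concern dependence on the observed covariate. Here the target is dependence on a latent signal, the law of $X$ changes with $n$, and the limit in Theorem \ref{T1}(ii)--(iii) is produced by vertices of diverging in-degree.

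On the second subject, Newman, Rinott and Tversky \cite{NRT} and Newman and Rinott \cite{NR} showed that high-dimensional distances are asymptotically Gaussian and that fluctuating norms create points of large in-degree, now called hubs \cite{RNI}. Our Gaussian approximation is a quantitative form of their idea. Chen \cite{Chen} studies NN graph counts for isotropic Gaussian data of growing dimension. El Karoui \cite{EK} analyzed kernel matrices in signal-plus-noise models. Spectral denoising before an NN search is well established \cite{AAKK,KSW}, and we claim no novelty for that step itself. To our knowledge, the limit laws and thresholds above are new.

\subsection{Proof sketch}

Assumption \ref{A1} is in force throughout. The letters $c,C$ denote positive constants independent of $n$, and $n$ is large. For $z\in\m$,
\begin{equation}\label{ahl}
c\min\{1,r^m\}\le\mu(B(z,r))\le Cr^m.
\end{equation}
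At interior points, $n\mu(B(z,rn^{-1/m}))$ converges to a positive multiple of $r^m$. Hence the three smallest values of $n^{1/m}\|Z_j-Z_1\|$, $j\ne1$, converge jointly in law to almost surely distinct limits. We call this the \emph{gap property}.

Let $D_j=\#\{i:N(i)=j\}$. Weak noise creates no hubs.

\begin{lemma}[Weak noise]\label{L1}
If $\kappa=O(n^{-4/m})$, then $\E D_1^3=O(1)$ and $Z_{N(1)}-Z_1=O_\PP(n^{-1/m})$. If $\kappa\ll n^{-4/m}$, then with probability tending to one the first and second neighbors of vertex $1$ are the same in the observed and latent samples.
\end{lemma}

In the remaining lemmas, Assumption \ref{A2} holds and $\nu\to\infty$. Define
\[
\lambda_n=\Big(\frac{\log\nu}{3\kappa}\Big)^{1/2},\qquad v=\min\{1,\lambda_n^{-m/2}\},\qquad M=nv,\qquad \frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,\tau}=\frac1M .
\]
One may think of $M$ as the number of points competing to be a given point's NN. Since $\log M\sim\log\nu$, we have $\tau^2\sim2\log\nu$ and $\tau/\sqrt{6\kappa}\sim\lambda_n$.

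For $k\le3$, let $\Omega_k$ be the $k\times k$ correlation matrix with off-diagonal entries $1/3$. Put
\[
\alpha_k=\frac3{k+2},\qquad P_k=(2\pi)^{-k/2}(\det\Omega_k)^{-1/2}(\alpha_k\tau)^{-k}e^{-k\alpha_k\tau^2/2}.
\]
Substitution gives
\begin{equation}\label{Pk}
P_1=M^{-1},\qquad P_2\sim\tfrac43(\pi\log\nu)^{-1/4}M^{-3/2},\qquad P_3\asymp\tau^{-6/5}M^{-9/5}.
\end{equation}

Write $W=(Z,\varepsilon)$ and $\beta=\|\Sigma\|(\log n/\kappa)^{1/2}$. Call points $w_a=(z_a,e_a)$, $a\le k$, \emph{regular} if for all $a,b\le k$,
\[
|e_a^\top\Sigma e_b/\kappa-\ind(a=b)|\le C_0\beta,\qquad \|A^\top e_a\|^2\le C_0\|\Sigma\|\log n.
\]
For $w=(z,e)$, rescale the distance from $Az+e$ to $X$ as
\[
T(w,W)=\tau\Big(\tau+\frac{\|X-Az-e\|^2-\|e\|^2-\tr\Sigma}{\sqrt{6\kappa}}\Big).
\]

\begin{lemma}[Gaussian coupling]\label{L2}
For a large constant $C_0$, the triple $(W_1,W_2,W_3)$ is regular with probability at least $1-n^{-20}$. There is a sequence $\theta\to0$ with the following property. For regular $w_1,\dots,w_k$ one can construct $\zeta\sim\mathcal N(0,\Omega_k)$ and an event of probability at least $1-Cn^{-20}$, jointly independent of $Z$, on which
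\[
|T(w_a,W)-\Delta_a-\eta_a|\le\theta(1+\Delta_a),\qquad a\le k,
\]
where $\Delta_a=\lambda_n\|Z-z_a\|^2$ and $\eta_a=\tau(\tau+\zeta_a)$.
\end{lemma}

Next we pass from distances to ranks. Let $H_w(y)=n\PP\{T(w,W)\le y\}$ and $Q(w,w')=H_w(T(w,w'))$. Write $Q_a=Q(W_a,W)$ and $Q_{ij}=Q(W_i,W_j)$. As $\Sigma\ne0$, distances have continuous laws. Thus, given $W_i$, the $Q_{ij}$ with $j\neq i$ are independent and uniform on $[0,n]$, and $N(i)$ minimizes them.

\begin{lemma}[Joint law of small ranks]\label{L3}
\leavevmode
\begin{enumerate}
\item[(a)] For $k\le3$ and $u\ge1$, \ $n^k\PP(Q_1,\dots,Q_k\le u)\le Cu^CM^kP_k$.
\item[(b)] For $u\ge1$ and regular $(W_1,W_2)$, \ $n\PP(Q_1,Q_2\le u\mid W_1,W_2)\le Cu^CM^{-1/2}$.
\item[(c)] For $k\le2$ and fixed $u_a>0$, uniformly over $Z$ and regular $(W_a)_{a\le k}$,
\begin{multline*}
\PP(Q_a\le u_a,\ a\le k\mid Z,W_1,\dots,W_k)\\
=P_k\prod_a\{u_avK_{\lambda_n}(Z_a,Z)\}^{\alpha_k}+o(1)P_ke^{-\sum_a\Delta_a/4}+O(n^{-20}).
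\end{multline*}
\end{enumerate}
\end{lemma}

The case $k=1$ shows that the latent position of the NN is drawn from $K_{\lambda_n}$. This is the familiar mechanism by which extreme values produce logit choice probabilities.

\begin{lemma}[Law of the neighbor]\label{L4}
Let $j$ index the NN of $X_1$ among $X_2,\dots,X_{n'}$, where $n'\in\{n-1,n\}$. Uniformly over regular $w=(z,e)$, $q\ge0$ and measurable $\varphi$ with $|\varphi|\le1$,
\[
\E[\ind(Q_{1j}>q)\varphi(Z_j,Y_j)\mid W_1=w]=e^{-q}\,\E[K_{\lambda_n}(z,Z)\varphi(Z,Y)]+o(1).
\]
\end{lemma}

The case $k=2$ describes pairs sharing a neighbor, and $\alpha_2=3/4$ is the source of the exponents in Theorem \ref{T1}. Although hubs are large, they barely interact. Put
\[
U_i=F_Y(Y_i),\qquad O_i=(W_i,Y_i),\qquad S=\sum_i\min\{U_i,U_{N(i)}\},
\]
and let a superscript $(j)$ mean that observation $j$ is deleted.

\begin{lemma}[H\'ajek representation]\label{L5}
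With $g(O_n)=\E[S-S^{(n)}\mid O_n]$, we have $\Var\{S-\sum_jg(O_j)\}=O(n)$.
\end{lemma}

We use the Efron--Stein inequality, often in the form $\Var(S)\le\sum_j\E(S-S^{(j)})^2$. Also, the Dvoretzky--Kiefer--Wolfowitz inequality gives, for any choice of neighbors,
\begin{equation}\label{dkw}
\E\{\xi_n-(6S/n-2)\}^2=O(1/n).
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem \ref{T1}}

\emph{Part (i).} The coefficient is an affine function, with slope $O(1/n)$, of $S_R=n^{-1}\sum_i\min\{R_i,R_{N(i)}\}$. Delete observation $n$, keeping the factor $n^{-1}$. The $i$th summand changes by at most $1$ if $i=n$ or $N(i)=n$, and by at most $1/n$ otherwise. By Lemma \ref{L1}, $\Var(S_R)\le n\E(2+D_n)^2=O(n)$.

Now let $\kappa\ll n^{-4/m}$, and let $\mathcal B$ be the set of vertices whose first two neighbors differ between the two samples. Vertices outside $\mathcal B$ contribute nothing to $S_R-S_R^0$, before or after the deletion. So the deletion changes $S_R-S_R^0$ by at most
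\[
2|\mathcal B|/n+2\cdot\ind(n\in\mathcal B)+\sum_{i\in\mathcal B}\{\ind(N(i)=n)+\ind(N^0(i)=n)\}.
\]
This variable has mean $6\PP(1\in\mathcal B)\to0$. Its third moment is bounded, by Lemma \ref{L1} applied with and without noise. It therefore tends to zero in $L^2$, and $\Var(S_R-S_R^0)=o(n)$. Under independence $\E\xi_n=\E\xi_n^0$, so \eqref{HH} carries over.

\emph{Parts (ii) and (iii).} Let $N'$ be the NN map without observation $n$. Then
\[
S-S^{(n)}=\min\{U_n,U_{N(n)}\}+\sum_{i<n}\ind(Q_{iN'(i)}>Q_{in})\,\langle\ind_{Y_i},\ind_{Y_n}-\ind_{Y_{N'(i)}}\rangle .
\]
In particular $|\E g|\le2$. Condition the term $i=1$ on $(W_1,O_n)$. Its conditional mean is at most $(1-Q_{1n}/n)^{n-2}\le e^{-Q_{1n}/2}$ in absolute value. For regular $W_1$, Lemma \ref{L4} shows that this mean equals $e^{-Q_{1n}}\psi_{\lambda_n}(Z_1,Y_n)+o(1)$, uniformly. The error is both $o(1)$ and at most $2e^{-Q_{1n}/2}$, hence it is $o(1)e^{-Q_{1n}/4}$. Define
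\[
\tilde g=n\E[e^{-Q_{1n}}\psi_{\lambda_n}(Z_1,Y_n)\mid O_n],\qquad h=n\E[e^{-Q_{1n}/4}\mid O_n].
\]
We have shown that $|g|\le1+h$ and $|g-\tilde g|\le C+o(1)h$. Moreover, Lemma \ref{L3}(a) gives
\begin{equation}\label{hk}
\E h^k=n^k\E e^{-(Q_1+\dots+Q_k)/4}\le CM^kP_k,\qquad k\le3.
\end{equation}

Put $b=M^2P_2\asymp(M/\tau)^{1/2}\to\infty$. We have
\[
\E\tilde g^2=n^2\int_0^\infty\!\!\int_0^\infty e^{-u_1-u_2}\,\E\prod_{a=1}^2\big\{\ind(Q_a\le u_a)\psi_{\lambda_n}(Z_a,Y)\big\}\ds u_1\ds u_2 .
\]
By Lemma \ref{L3}(c) and \eqref{ahl}, the inner expectation is $P_2v^{3/2}(u_1u_2)^{3/4}J(\lambda_n)+o(P_2v^2)$. Lemma \ref{L3}(a) permits dominated convergence, so
\[
\Var(g)/b=\Gamma(7/4)^2\,v^{-1/2}J(\lambda_n)+o(1).
\]
Lyapunov's condition follows from \eqref{Pk}, \eqref{hk} and $n\ge M$:
\[
\frac{\E|g|^3}{n^{1/2}b^{3/2}}\le C\tau^{3/4}M^{6/5-1/2-3/4}\to0 .
\]
By Lemma \ref{L5} and \eqref{dkw}, $\xi_n-\E\xi_n=(6/n)\sum_j\{g(O_j)-\E g\}+O_\PP(n^{-1/2})$. Therefore, whenever $v^{-1/2}J(\lambda_n)\to J_*$,
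\begin{equation}\label{clt}
(n/b)^{1/2}(\xi_n-\E\xi_n)\Rightarrow\mathcal N\big(0,36\,\Gamma(7/4)^2J_*\big),\qquad b\sim\tfrac43(\pi\log\nu)^{-1/4}(nv)^{1/2}.
\end{equation}
In case (iii), $\nu=n$ eventually, $\lambda_n\to\lambda$, and $J$ is continuous. This proves (iii).

In case (ii), $\lambda_n\to\infty$. We first note that
\begin{equation}\label{ai}
\iint\lambda^{m/2}e^{-\lambda\|z-z'\|^2/2}\,\|G_z-G_{z'}\|\ds\mu(z)\ds\mu(z')\to0\quad\text{as }\lambda\to\infty.
\end{equation}
Indeed, this holds when $z\mapsto G_z$ is continuous. Continuous maps are dense in $L^1(\mu;L^2(F_Y))$, and the kernel has bounded marginals by \eqref{ahl}. In particular $\E\|G_Z^\lambda-G_Z\|\to0$.

The kernel $\lambda^{m/8}K_\lambda(z,z')^{3/4}$ is at most a constant times the one in \eqref{ai}. Away from the boundary, $\E e^{-\lambda\|z-Z\|^2}\sim f(z)(\pi/\lambda)^{m/2}$ locally uniformly. So for interior $z'$,
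\[
\lambda^{m/8}\int K_\lambda(z,z')^{3/4}\ds\mu(z)\to(4/3)^{m/2}\pi^{m/8}f(z')^{1/4}.
\]
Since $|\psi_\lambda(z,y)-\psi_\infty(z',y)|\le2\|G_z-G_{z'}\|+\|G^\lambda_z-G_z\|$, bounded convergence now gives
\[
\lambda^{m/4}J(\lambda)\to(4/3)^m\pi^{m/4}\,\E[f(Z)^{1/2}\psi_\infty(Z,Y)^2].
\]
Insert this and $v^{1/2}=\lambda_n^{-m/4}=(3\kappa/\log\nu)^{m/8}$ in \eqref{clt} to obtain (ii).

Finally, up to a function of $z$, $\psi_\infty(z,y)$ is $\E[\min\{F_Y(Y),u\}\mid Z=z]$ at $u=F_Y(y)$. This is strictly increasing in $u$ up to the conditional essential supremum of $F_Y(Y)$. So the variance vanishes only if $Y$ is degenerate given $Z$. \qed

\subsection{Proof of Theorem \ref{T2}}

Passing to subsequences, we may suppose that $\nu$ is bounded or tends to infinity. In both cases $\xi_n-\E\xi_n\to0$ in probability by Theorem \ref{T1}. By \eqref{dkw}, $\E\xi_n=6\E\langle G_{Z_1},G_{Z_{N(1)}}\rangle-2+o(1)$.

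If $\nu\to\infty$, Lemma \ref{L4} with $q=0$ gives $\E\xi_n=\xi^{(\lambda_n)}+o(1)$. Here $\lambda_n\to\lambda$, and $\xi^{(\lambda)}$ is continuous on $[0,\infty]$ by \eqref{ai}. If $\nu$ is bounded, then $\lambda=\infty$. For a continuous map $\tilde G$, Lemma \ref{L1} gives
\[
\E\|G_{Z_{N(1)}}-\tilde G_{Z_{N(1)}}\|=\E\big[D_1\|G_{Z_1}-\tilde G_{Z_1}\|\big]\le C(\E\|G_Z-\tilde G_Z\|^2)^{1/2}.
\]
The right side can be made arbitrarily small, and $Z_{N(1)}-Z_1\to0$ in probability. Hence $\E\xi_n\to\xi$.

For the converse, take for $Y$ a continuously distributed function of $Z$, so that $\xi=1$. For finite $\lambda$ we have $\xi^{(\lambda)}=6\E[K_\lambda(Z_1,Z_2)\min\{U_1,U_2\}]-2$. This is strictly less than $6\E U_1-2=1$, because $K_\lambda>0$.

The first half of the last assertion is in Lemma \ref{L1}. If $\nu\to\infty$, Lemma \ref{L4} and $K_{\lambda_n}\le C/v$ give, for fixed $R$,
\[
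\PP(\|Z_{N(1)}-Z_1\|\le Rn^{-1/m})\le CR^m/M+o(1)\to0,
\]
whereas $\|Z_{N^0(1)}-Z_1\|=O_\PP(n^{-1/m})$. \qed

\subsection{Proof of Theorem \ref{T3}}

We use the standard bound, for a standard Gaussian vector $B$ and a symmetric matrix $H$,
\begin{equation}\label{hw}
\PP\big\{|B^\top HB-\tr H|>C(\|H\|_F\sqrt x+\|H\|x)\big\}\le2e^{-x}.
\end{equation}

\emph{Part (i).} Let $\mathbf X,\mathbf E,\widehat{\mathbf Z},\tilde{\mathbf Z}$ have rows $X_i,\varepsilon_i,\widehat Z_i$ and $\tilde Z_i=(A^\top A)^{1/2}Z_i$. For a unit vector $u\in\R^n$, $\mathbf E^\top u$ has the law of $\varepsilon$. So \eqref{hw} and a net argument give $\|\mathbf E\mathbf E^\top-(\tr\Sigma)I\|=O_\PP(\sqrt{n\kappa}+n\|\Sigma\|)$. Also $\|\mathbf EA\|_F^2=O_\PP(n\|\Sigma\|)$. Thus
\[
\|\mathbf X\mathbf X^\top-(\tr\Sigma)I-\tilde{\mathbf Z}\tilde{\mathbf Z}^\top\|=O_\PP(n\delta).
\]
By Weyl's inequality, $\widehat{\mathbf Z}\widehat{\mathbf Z}^\top-\tilde{\mathbf Z}\tilde{\mathbf Z}^\top$ has norm $O_\PP(n\delta)$ as well, and its rank is at most $2p$. By \cite[Lemma 5.4]{Tu}, some orthogonal matrix $V$ satisfies
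\[
\sum_i\|\widehat Z_i-V\tilde Z_i\|^2\le\frac{C\|\widehat{\mathbf Z}\widehat{\mathbf Z}^\top-\tilde{\mathbf Z}\tilde{\mathbf Z}^\top\|_F^2}{\lambda_{\min}(\tilde{\mathbf Z}^\top\tilde{\mathbf Z})}=O_\PP(n\delta^2).
\]
Choose $\delta\ll r_n\to0$, and call $i$ good if its error is at most $r_n$. NN graphs in $\R^p$ have bounded in-degrees. Hence $i$, $\widehat N(i)$ and $N^0(i)$ are all good, except for $o_\PP(n)$ indices $i$.

Fix $r>0$. Good points $\widehat Z_i$ lie in a bounded set, so only $O(1)$ of them are farther than $r$ from their NN. Thus $\|Z_i-Z_{\widehat N(i)}\|\le2r$ for all but $o_\PP(n)$ indices. Approximating $G$ by a continuous map and using the degree bound, we get
\[
n^{-1}\sum_i\langle G_{Z_i},G_{Z_{\widehat N(i)}}\rangle\to\E\|G_Z\|^2\quad\text{in probability}.
\]
Given the $W_i$, the left side is the mean of $n^{-1}\sum_i\min\{U_i,U_{\widehat N(i)}\}$, whose conditional variance is $O(1/n)$. Consistency follows from \eqref{dkw}.

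If $\delta\ll n^{-1/m}$, take $r_n\ll n^{-1/m}$. The gap property shows that $\mathcal B=\{i:\widehat N(i)\ne N^0(i)\}$ has size $o_\PP(n)$. Under independence, condition on both graphs. Then $\widehat\xi_n-\xi_n^0$ has mean zero. Resampling $Y_j$ changes the difference of the two sums $S_R$ by at most $2|\mathcal B|/n$, plus the number of edges that start in $\mathcal B$ and touch $j$. These numbers are bounded and sum to at most $4|\mathcal B|$. So $n\E(\widehat\xi_n-\xi_n^0)^2\le C\E|\mathcal B|/n\to0$.

\emph{Part (ii).} Give $A$ independent $\mathcal N(0,1/d)$ entries, and reveal $Z_2,\dots,Z_n$. We compare the laws of $\mathbf X$ when $Z_1=z$ and when $Z_1=z'$. Conditioning on $A$ bounds their Kullback--Leibler divergence by $\|z-z'\|^2/(2\sigma^2)$.

Without that conditioning, the $d$ columns of $\mathbf X$ are independent centered Gaussian vectors with covariance $\Psi=\sigma^2I+(Z_i^\top Z_j/d)_{i,j}$, or with the analogous $\Psi'$. So the divergence is also at most
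\[
\tfrac d2\tr\{\Psi^{-1}(\Psi'-\Psi)\Psi'^{-1}(\Psi'-\Psi)\}\le Cn\|z-z'\|^2/\kappa.
\]
By Pinsker's inequality, the total variation distance is at most $C\|z-z'\|/\delta$.

Choose $n^{-1/m}\ll r_n\ll\min\{\delta,1\}$. The Voronoi cells of a maximal $r_n$-separated subset of $\m$ have diameter at most $2r_n$ and mass at least $cr_n^m$. Generating $\mathbf X$ from the center of the cell of $Z_1$ changes all probabilities by $o(1)$. After this change, any guess $j$ satisfies
\[
\PP(\|Z_j-Z_1\|\le Rn^{-1/m})\le CR^m/(nr_n^m)\to0 .
\]
So the probability of naming $N^0(1)$ tends to zero uniformly over rules, and likewise for every index. Since $A^\top A\to I_p$ in probability, Markov's inequality provides an admissible deterministic sequence.

\emph{Part (iii).} Work along a subsequence with $\kappa\ge cn$. Let $Z$ be uniform on the centered sphere of radius $\rho$ in $\R^p$, $p=m+1$. In the first law, $Y$ is the square of the first coordinate of $Z$. In the second, $Y$ has the same marginal and is independent of $Z$. In both, $Z$ is symmetric given $Y$.

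Draw $A$ uniformly among isometries. Compare either resulting mixture with the law under which $X=\varepsilon$ is independent of $Y$. Let $A'$ be an independent copy of $A$, and let $Z,Z'$ be conditionally independent copies given $Y$. Then
\[
1+\chi^2=\E_{A,A'}\Big\{\E_{Z,Z'}\cosh\frac{\langle AZ,A'Z'\rangle}{\sigma^2}\Big\}^n
\le\E\exp\Big(\frac{n\rho^4}{2\kappa}\,d\|A^\top A'\|_F^2\Big)\le\Big(1-\frac{p^2n\rho^4}\kappa\Big)^{-1/2}.
\]
The last step uses H\"older's inequality and the fact that the even moments of each entry of $\sqrt d\,A^\top A'$ are at most the standard Gaussian ones.

For a small fixed $\rho$ we get $\chi^2\le1/4$, so the two mixtures are within $1/2$ in total variation. Any estimator therefore errs by at least $1/2$ with probability at least $1/4$, for one of the two laws and some $A$. One of the laws occurs for infinitely many $n$. \qed

\section{Proofs of the remaining results}

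\subsection{Proof of Lemma \ref{L1}}

Put $e_{ij}=2\|A^\top(\varepsilon_i-\varepsilon_j)\|+\big|\|\varepsilon_i-\varepsilon_j\|^2-2\tr\Sigma\big|^{1/2}$. These variables are independent of the latent points. Since $\|\Sigma\|\le\kappa^{1/2}$, each of their $L^q$ norms is $O(\kappa^{1/4})$. Furthermore,
\begin{equation}\label{pert}
\big|\|X_i-X_j\|^2-2\tr\Sigma-\|A(Z_i-Z_j)\|^2\big|\le\|Z_i-Z_j\|e_{ij}+e_{ij}^2 .
\end{equation}
Let $j',j''$ be the first two latent neighbors of $i$. If $j$ is one of its first two observed neighbors, then $\|X_i-X_j\|\le\max\{\|X_i-X_{j'}\|,\|X_i-X_{j''}\|\}$. By \eqref{pert},
\[
\|Z_i-Z_j\|\le C\big(\|Z_i-Z_{j''}\|+e_{ij}+e_{ij'}+e_{ij''}\big).
\]
Condition on at most four latent points, including $Z_i$ and $Z_j$. By \eqref{ahl}, every conditional $L^q$ norm of the right side is $O(n^{-1/m})$. So this event has conditional probability at most $C(1+n^{1/m}\|Z_i-Z_j\|)^{-6m}$.

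Consequently, $l\le3$ given vertices $i_1,\dots,i_l$ all point to vertex $1$ with probability at most
\[
C\,\E\prod_{a\le l}(1+n^{1/m}\|Z_{i_a}-Z_1\|)^{-2m}=O(n^{-l}).
\]
Thus $\E D_1^3=O(1)$. Summing the same bound over $j$ shows that the first two observed neighbors of vertex $1$ lie within latent distance $Rn^{-1/m}$, with probability at least $1-CR^{-m}$. That ball contains $O_\PP(1)$ points. If $\kappa\ll n^{-4/m}$, then \eqref{pert} gives for each of them
\[
\|X_1-X_j\|^2-2\tr\Sigma=\|Z_1-Z_j\|^2+o_\PP(n^{-2/m}).
\]
The gap property finishes the proof. \qed

\subsection{Proof of Lemma \ref{L2}}

The first claim follows from \eqref{hw}, since $\|\Sigma^2\|_F\le\|\Sigma\|\kappa^{1/2}$ and $\beta\to0$. For the coupling we use a martingale embedding, in the manner of \cite{EMZ}.

Let $B_s$ be a standard Brownian motion in $\R^d$, independent of $Z$. Put $\varepsilon(s)=\Sigma^{1/2}B_s$ and $\varepsilon=\varepsilon(1)$. Consider the martingale, with coordinates indexed by $0,\dots,k$,
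\[
V_s=\kappa^{-1/2}\big(\|\varepsilon(s)\|^2-s\tr\Sigma,\ \langle e_1,\varepsilon(s)\rangle,\dots,\langle e_k,\varepsilon(s)\rangle\big).
\]
Its covariation density $\Lambda_s$ has entries $4\varepsilon(s)^\top\Sigma\varepsilon(s)/\kappa$, $2e_a^\top\Sigma\varepsilon(s)/\kappa$ and $e_a^\top\Sigma e_b/\kappa$. Let $\Lambda_s^\circ=\operatorname{diag}(4s,1,\dots,1)$.

The first entry, minus $4s$, is a martingale. Doob's inequality extends the exponential-moment bound \eqref{hw} to its running maximum. Entries of the second type are Brownian motions with variance rate $4e_a^\top\Sigma^3e_a/\kappa^2\le C\|\Sigma\|^2/\kappa$. Entries of the third type are controlled by regularity. So with probability at least $1-Cn^{-20}$,
\[
\sup_{s\le1}\|\Lambda_s-\Lambda_s^\circ\|\le C\beta .
\]
On an extended space, write $V_1=\int_0^1\Lambda_s^{1/2}\ds\tilde B_s$ for a Brownian motion $\tilde B$ in $\R^{k+1}$. Set
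\[
V^\circ=\int_0^1(\Lambda_s^\circ)^{1/2}\ds\tilde B_s\sim\mathcal N\big(0,\operatorname{diag}(2,1,\dots,1)\big).
\]
For positive semidefinite matrices, $\|\Lambda^{1/2}-(\Lambda^\circ)^{1/2}\|^2\le\|\Lambda-\Lambda^\circ\|$. The exponential martingale inequality therefore gives $\|V_1-V^\circ\|\le C(\beta\log n)^{1/2}$ outside an event of probability $Cn^{-20}$. We may also require $\|A^\top\varepsilon\|^2\le C\|\Sigma\|\log n$.

The variables $\zeta_a=(V^\circ_0-2V_a^\circ)/\sqrt6$ have covariance $\Omega_k$. Expanding the square in $T$,
\[
T(w_a,W)-\eta_a=\frac\tau{\sqrt{6\kappa}}\Big\{\|A(Z-z_a)\|^2+2\langle Z-z_a,A^\top(\varepsilon-e_a)\rangle\Big\}+O\big(\tau(\beta\log n)^{1/2}\big).
\]
The squared norm contributes $(1+o(1))\Delta_a$. The inner product contributes at most $C(\Delta_a\lambda_n\|\Sigma\|\log n)^{1/2}\le C(\Delta_a\beta\log n)^{1/2}$. Assumption \ref{A2} says that $\beta(\log n)^2\to0$, and $\tau^2\le C\log n$. So all errors are $o(1)(1+\Delta_a)$. \qed

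\subsection{Proof of Lemma \ref{L3}}

Every row of $\Omega_k^{-1}$ sums to $\alpha_k$. Hence $\eta$ has density
\[
\alpha_k^kP_k\exp\Big(\alpha_k\sum_ay_a-\frac{y^\top\Omega_k^{-1}y}{2\tau^2}\Big).
\]
It follows that
\begin{equation}\label{tail}
\PP(\eta_a\le y_a,\ a\le k)\le P_k\,e^{\alpha_k\sum_ay_a},
\end{equation}
and that the ratio of the two sides tends to one locally uniformly in $y$. By \eqref{ahl}, for $z\in\m$ and $R\ge1$,
\begin{equation}\label{vol}
c\min\{1,vR^{m/2}\}\le\PP(\lambda_n\|Z-z\|^2\le R)\le CvR^{m/2}.
\end{equation}
In particular $\E e^{-s\lambda_n\|Z-z\|^2}\asymp v$ for each fixed $s>0$. Write $T_a=T(W_a,W)$.

\emph{Part (c).} For bounded $y_a$ and regular $(W_a)$, Lemma \ref{L2} and \eqref{tail} give
\begin{multline}\label{sharp}
\PP(T_a\le y_a,\ a\le k\mid Z,W_1,\dots,W_k)\\
=P_ke^{\alpha_k\sum_a(y_a-\Delta_a)}+o(1)P_ke^{-\sum_a\Delta_a/4}+O(n^{-20}).
\end{multline}
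For bounded $\sum_a\Delta_a$, this is the local uniform convergence. For large $\sum_a\Delta_a$, the probability and the main term are both at most $CP_ke^{-\sum_a\Delta_a/2}+Cn^{-20}$.

Integrating the case $k=1$ over $Z$ gives $H_w(y)=e^yv^{-1}\E e^{-\lambda_n\|z-Z\|^2}+o(1)$. Therefore $\{Q_a\le u_a\}$ lies between the events $\{T_a\le y_a\pm o(1)\}$, where
\[
e^{y_a}=u_av\Big/\int e^{-\lambda_n\|Z_a-z\|^2}\ds\mu(z)\asymp1 .
\]
Substituting in \eqref{sharp} proves (c).

\emph{Parts (a) and (b).} We need two lower bounds on $H_w$ for regular $w$. First restrict to $\Delta_1\le1$ and use the density of $\eta_1$. Then restrict to $\Delta_1\le R$ and $\zeta_1\le0$. With \eqref{vol}, this gives
\[
H_w(y+3)\ge ce^{y/2}\quad(0\le y\le\tau^2),\qquad H_w(\tau^2+3R)\ge c\min\{n,R^{1/2}\}\quad(R\ge1).
\]

Suppose $u\le M^{1/3}$. By the first bound, $Q_a\le u$ forces $T_a\le2\log u+C$. So for regular $(W_a)$, Lemma \ref{L2} and \eqref{tail} give
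\[
\PP(Q_1,\dots,Q_k\le u\mid Z,W_1,\dots,W_k)\le Cu^CP_ke^{-\sum_a\Delta_a/2}+Cn^{-20}.
\]
Integrating over the $W_a$ gives (a), since $M^kP_k\ge1$. Integrating over $Z$ gives (b), since $MP_2\le CM^{-1/2}$.

Suppose $u>M^{1/3}$. Then (b) holds because its left side is at most $u$. Part (a) is trivial for $u\ge c'n$, where $c'$ is any small constant. For $u<c'n$, the second bound shows that $Q_a\le u$ forces $T_a\le Cu^2$. Since $\PP(\eta_a\le y)\le\min\{1,e^y\}$, the conditional probability above is at most
\[
\prod_a\min\{1,e^{(Cu^2-\Delta_a/2)/k}\}+Cn^{-20}.
\]
By \eqref{vol}, the left side of (a) is then at most $C(Mu^m)^k\le Cu^C$. \qed

\subsection{Proof of Lemma \ref{L4}}

Let $\Phi(u)=n\E[\ind(Q_{12}\le u)\varphi(Z_2,Y_2)\mid W_1=w]$. The left side of the lemma equals
\[
\frac{n'-1}n\int_q^\infty(1-u/n)_+^{n'-2}\ds\Phi(u).
\]
Since $Q_{12}$ is conditionally uniform, $\Phi$ is $1$-Lipschitz. We may therefore replace the weight by $e^{-u}$, at a uniform cost of $o(1)$. Lemma \ref{L3}(c) gives $\Phi(u)=u\E[K_{\lambda_n}(z,Z)\varphi(Z,Y)]+o(1)$ for each $u$, uniformly in $w$ and $\varphi$. The Lipschitz bound makes this locally uniform in $u$. Integration by parts finishes the proof. \qed

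\subsection{Proof of Lemma \ref{L5}}

Let $S=\sum_IS_I$ be the Hoeffding decomposition. The components of $S-S^{(n)}$ indexed by sets containing $n$ are those of $S$. Hence $S_{\{n\}}=g(O_n)-\E g$. By exchangeability and the Efron--Stein inequality,
\[
\sum_{|I|\ge2}\E S_I^2\le n\,\E\Var(S-S^{(n)}\mid O_n)\le n^2\,\E\big(S-S^{(1)}-S^{(n)}+S^{(1,n)}\big)^2 .
\]
A vertex $i\notin\{1,n\}$ contributes to this second difference only if its first two neighbors are $1$ and $n$, in either order. Let $L$ count such vertices. The second difference is at most
\[
\ind(N(1)=n)+\ind(N(n)=1)+2L
\]
in absolute value. The indicators have mean $1/(n-1)$, and $\E L=2/(n-1)$. It remains to show that $\E L(L-1)=O(1/n)$.

Let $Q^*=\max\{Q_{21},Q_{2n},Q_{31},Q_{3n}\}$. If vertices $2$ and $3$ are both counted, the other $n-4$ points avoid a ball of mass $Q^*/n$. Thus $\E L(L-1)\le n^2\E e^{-Q^*/2}$. For $u\ge1$, Lemma \ref{L3}(a) and (b) give
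\begin{align*}
\PP(Q^*\le u)&=\E\big[\PP(Q_1,Q_2\le u\mid W_1,W_2)^2\big]\\
&\le Cu^C\,\frac{M^{-1/2}}n\cdot\frac{M^2P_2}{n^2}+n^{-20}\le Cu^Cn^{-3}.
\end{align*}
Hence $\E e^{-Q^*/2}=O(n^{-3})$, as required. \qed

\end{document}
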